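# The worst-case cost of a data-chosen anchor in linear projection feature screening for two Gaussian classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The linear projection screening method of Lai, Wang, Song and Zhou ranks features by the score of Fisher's criterion at one distinguished feature, the anchor. Its theory treats the anchor as given, whereas in practice the anchor is chosen from the same data. We determine, to first order and in the worst case over the correlation matrix, how much this choice raises the noise level of the screening index. We assume two Gaussian classes with a common covariance, $\log p$ of smaller order than both class sizes, and strong signals confined to $p^{o(1)}$ features. The noise level is then $\sqrt{2C\log p}$, where $C=1$ for a fixed anchor, $C=5/4$ for the feature most correlated with the label, and $C=4/3$ when every anchor is allowed. For a fixed number $q$ of anchors used jointly, $C=1+q/3$ if $q\le 9$ and $C=(1+\sqrt q)^2/4$ if $q\ge 9$. The Bonferroni bound gives $q+1$. A sure screening property follows. The main tool is a Gaussian maximal inequality for two families of vectors, proved by reverse hypercontractivity.

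**Keywords:** ultrahigh-dimensional data; linear projection; anchor selection; sure screening property; reverse hypercontractivity

**Mathematics Subject Classification:** 62H30, 62F07, 60G15

## 1. Introduction

When a classification problem has far more features than observations, the features are usually screened before a classifier is fitted. The screening threshold has to exceed the largest error among the $p$ indices. For standardized marginal Gaussian indices, this error is at most about $\sqrt{2\log p}$, whatever the correlation between the features.

Fan and Lv [1] introduced sure independence screening. For binary classification, Fan and Fan [2] used two-sample $t$ statistics, and Mai and Zou [3] used Kolmogorov–Smirnov statistics. Zhao and Li [4] proposed screening by score statistics. Lai et al. [5] applied this idea to Fisher's linear projection. Since Fisher's criterion is scale invariant, it has no score at the origin, so they evaluated the score at the coordinate direction of one active feature. We call that feature the *anchor*. Their theorems keep it fixed. However, they suggest finding it by marginal correlation, and in their data analysis they select it by the Kolmogorov–Smirnov statistic.

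This leads to the question studied here. *By how much must the threshold be raised when the anchor is chosen from the data, or when all anchors are tried?*

Barut et al. [6] studied screening conditional on a given set of features, and Hong et al. [7] proposed a data-driven way of conditioning. Ke and Yang [8] ranked features with the help of their neighbors in a sparse correlation graph. The closest bounds that allow an arbitrary choice come from the post-selection inference of Berk et al. [9]. Bachoc et al. [10] gave a cardinality bound, which for $q$ anchors amounts to $\sqrt{2(q+1)\log p}$, and improved it for nearly orthogonal designs. To our knowledge, the sharp constant for the anchored score under arbitrary correlation has not been determined, even for $q=1$.

In this paper we determine it for two Gaussian classes, under Conditions C1 and C2 below. These restrict the dimension and the number of strong features, and they place no bound on the eigenvalues of the covariance matrix. First, allowing every anchor multiplies the worst-case squared noise level by $4/3$, where the cardinality bound gives $2$. We also find the sharp constant for each value of the correlation between a feature and its anchor. Second, the marginal correlation rule suggested in [5] costs $5/4$. Third, for a fixed number $q$ of anchors the cost is

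$$
C_q=\begin{cases}1+q/3,& q\le 9,\\[2pt] (1+\sqrt q)^2/4,& q\ge 9,\end{cases}\tag{1.1}
$$

and no other estimator of the anchored scores has a smaller worst-case constant.

The main inequality rests on Borell's reverse hypercontractivity [11], which Liu et al. [12] used to prove converse coding theorems. Its setting, two codebooks for one Gaussian vector, resembles that of Ozarow [13]. The constant $5/4$ uses a convexity theorem stated by Chen [14], together with the idea that a large expected maximum forces small fluctuations (see Chatterjee [15]). The least favorable models are variants of Derrida's two-level energy model [16].

Section 2 defines the procedure and states the results. Section 3 gives the least favorable models and some numerical thresholds, and Section 4 concludes. The proofs are in the Appendix.

## 2. Linear projection screening with data-chosen anchors

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be the data, with $\mathbf X_i\in\mathbb R^p$ and $Y_i\in\{1,2\}$. We condition on the labels, write $n_1,n_2$ for the class sizes, and put $n_*=n_1n_2/n$. The classes have means $\mathbf m_1,\mathbf m_2$ and a common covariance $\Sigma=(\rho_{kj})$ with unit diagonal. Let $\delta=\mathbf m_1-\mathbf m_2$. The active set $\mathcal A$ is the support of Fisher's direction $\Sigma^{-1}\delta$.

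Let $\hat\delta$ be the difference of the sample means and $\mathbf E$ the within-class scatter matrix. The between-class scatter matrix is $\mathbf B=n_*\hat\delta\hat\delta^\top$. Throughout, $\ell_p=\sqrt{2\log p}$.

### 2.1. Screening method

With anchor $j$, the index (2.6) of [5] is

$$
\frac{E_{jj}B_{kj}-B_{jj}E_{kj}}{n^2}=\frac{n_*E_{jj}\hat\delta_j}{n^2}\Big(\hat\delta_k-\frac{E_{kj}}{E_{jj}}\hat\delta_j\Big).\tag{2.1}
$$

The first factor does not depend on $k$, so the bracket determines the ranking. Lai et al. also subtract the unknown function $E(X_k\mid X_j)$ from $X_k$ beforehand. We omit that step, noting that subtracting any linear function of $X_j$ leaves (2.1) unchanged.

Let $\mathcal S_q$ be the family of sets of at most $q$ features, including the empty set. For $S\in\mathcal S_q$ and $k\notin S$, define the anchored scores

$$
\hat\psi_{k|S}=\hat\delta_k-\mathbf E_{kS}\mathbf E_{SS}^{-1}\hat\delta_S,\qquad
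\psi_{k|S}=\delta_k-\Sigma_{kS}\Sigma_{SS}^{-1}\delta_S .
$$

For $S=\{j\}$, $\hat\psi_{k|j}$ is the bracket in (2.1). To put different anchors on one scale, let $D_S^2=\delta_S^\top\Sigma_{SS}^{-1}\delta_S$ and

$$
\hat v_S^2=\frac1{n_*}+\hat\delta_S^\top\mathbf E_{SS}^{-1}\hat\delta_S,\qquad
v_S^2=\frac1{n_*}+\frac{D_S^2}{n},\qquad
e_{k|S}=\frac{\hat\psi_{k|S}-\psi_{k|S}}{\hat v_S}.
$$

For Gaussian classes and a fixed $S$, the error $e_{k|S}$ is centered normal with variance at most one (Lemma 5). Hence $\max_k|e_{k|S}|\le\{1+o_P(1)\}\ell_p$, with equality when $\Sigma=I$.

Now let $\hat{\mathcal S}\subset\mathcal S_q$ be a family of anchor sets chosen from the data in any way. It may contain a single anchor, or it may be all of $\mathcal S_q$. With an empty maximum read as zero, put

$$
\hat\omega_k=\max_{S\in\hat{\mathcal S},\,k\notin S}\frac{|\hat\psi_{k|S}|}{\hat v_S},\qquad
\omega_k=\max_{S\in\hat{\mathcal S},\,k\notin S}\frac{|\psi_{k|S}|}{v_S},\qquad
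\hat{\mathcal A}_{c_n}=\{k:\hat\omega_k\ge c_n\}.
$$

The *strongest anchor* is $\hat\jmath=\arg\max_j|\hat\delta_j|/\sqrt{E_{jj}}$. It is the feature with the largest absolute sample correlation with $Y$.

### 2.2. Noise level and sure screening property

The dimension, the means and $\Sigma$ may vary with $n$, while $q\ge1$ is fixed. We use two conditions.

- C1. The observations are independent and Gaussian within each class, and $\Sigma$ is positive definite. Moreover, $p\to\infty$ and $\log p=o(n_*)$.
- C2. There is a nonrandom set $\mathcal H$ of features such that $\log(1+|\mathcal H|)=o(\log p)$ and $\max_{S\in\mathcal S_q}(D_S^2-D_{S\cap\mathcal H}^2)\to0$.

For $q=1$, C2 says that the mean differences outside $\mathcal H$ tend uniformly to zero, at any rate. The features in $\mathcal H$ may be arbitrarily strong, and $\mathcal H$ need not be known. Define

$$\kappa(\rho)=\sqrt{(1-\rho)(1+3\rho)},\qquad 0\le\rho\le1 .$$

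Its maximum is $\kappa(1/3)=\sqrt{4/3}$.

**Theorem 1.** *(One Anchor) Assume C1 and C2 with $q=1$, and let $\varepsilon>0$. With probability tending to one,*

$$
|e_{k|j}|\le\{\kappa(|\rho_{kj}|)+\varepsilon\}\,\ell_p\quad\text{for all } j\ne k,\tag{2.2}
$$

*and*

$$
\max_{k\ne\hat\jmath}|e_{k|\hat\jmath}|\le\big(\sqrt{5/4}+\varepsilon\big)\ell_p.\tag{2.3}
$$

**Theorem 2.** *(Several Anchors) Assume C1 and C2, and let $\varepsilon>0$. With probability tending to one,*

$$
\max_{S\in\mathcal S_q}\max_{k\notin S}|e_{k|S}|\le\big(\sqrt{C_q}+\varepsilon\big)\ell_p .
$$

**Theorem 3.** *(Sure Screening Property and Model Size) Assume C1 and C2. Let $c_n=(\sqrt C+\varepsilon)\ell_p$, where $\varepsilon>0$ and $C=C_q$. If $q=1$ and only the strongest anchor is used, one may take $C=5/4$. With probability tending to one,*

$$
\{k:\omega_k\ge2c_n\}\subset\hat{\mathcal A}_{c_n}\subset\{k:\omega_k\ge\varepsilon\ell_p/2\},
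$$

*and hence $|\hat{\mathcal A}_{c_n}|\le2\sum_k\omega_k/(\varepsilon\ell_p)$. In particular, if $\hat{\mathcal S}=\mathcal S_q$ and $\min_{k\in\mathcal A}\omega_k\ge2c_n$, then $P(\mathcal A\subset\hat{\mathcal A}_{c_n})\to1$.*

**Theorem 4.** *(Sharpness) Let $p\to\infty$, $\log p=o(n_*)$ and $\varepsilon>0$. Each of (i)–(iii) holds with probability tending to one in some sequence of models that satisfies C1 and C2 with $\mathcal H=\emptyset$.*

1. *(i) For a given $\rho\in(0,1)$, we have $\delta=0$, all correlations are $0$ or $\rho$, and some pair with $\rho_{kj}=\rho$ has $|e_{k|j}|\ge\{\kappa(\rho)-\varepsilon\}\ell_p$.*
2. *(ii) Some $k$ with $\psi_{k|\hat\jmath}=0$ has $|e_{k|\hat\jmath}|\ge(\sqrt{5/4}-\varepsilon)\ell_p$.*
3. *(iii) We have $\delta=0$ and $\max_{S\in\mathcal S_q,\,k\notin S}|e_{k|S}|\ge(\sqrt{C_q}-\varepsilon)\ell_p$.*

*Moreover, there is a sequence of matrices $\Sigma$ with the following property. For any estimators $\tilde\psi_{k|S}$, which may use $\Sigma$, there are means satisfying C2 with $\mathcal H=\emptyset$ for which*

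$$
P\Big(\max_{S\in\mathcal S_q,\,k\notin S}\sqrt{n_*}\,|\tilde\psi_{k|S}-\psi_{k|S}|\ge(\sqrt{C_q}-\varepsilon)\ell_p\Big)\to1.\tag{2.4}
$$

**Remark 1.** The signal condition of [5] requires one given active anchor to expose all the other active features. With $\hat{\mathcal S}=\mathcal S_q$, Theorem 3 only requires each active feature to be exposed by some anchor set. That set may be unknown, inactive, and different for each feature. By Theorem 4, any smaller threshold constant retains a feature with $\omega_k=0$, with probability tending to one, in some model. Unknown variances can be handled by standardizing within classes, since the sample variances are uniformly ratio consistent under C1.

**Remark 2.** The proof of (2.2) also gives a sharp post-selection inference constant. Consider Gaussian linear regression with known variance, submodels of size at most two, and unit columns whose inner products are at most a fixed $\varrho\in(0,1)$ in absolute value. Dividing by the standard deviation $\sqrt{1-\rho_{kj}^2}$ bounds the constant of [9] by

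$$
\{1+o(1)\}\sqrt{\frac{1+3\varrho}{1+\varrho}}\;\ell_p ,
$$

and the Gram matrix of Example 1 attains this. Lemma 2.4 and Theorem 3.3 of [10] give the factor $\min\{\sqrt2,\ 1+2\sqrt2\,\varrho\sqrt{1+\varrho}/(1-\varrho)\}$, which is larger for every such $\varrho$.

## 3. Numerical examples

### 3.1. Least favorable models

We specify $\Sigma$ through the noise vector $Z=\sqrt{n_*}(\hat\delta-\delta)\sim N(0,\Sigma)$. The variables $F$, $U$ and $V$ below are independent standard normals, and any leftover features are independent of all others. Each feature has its own noise term, so $\Sigma$ is positive definite. We use the fact that the maximum of $p^{\theta+o(1)}$ independent standard normals is $\{\sqrt\theta+o_P(1)\}\ell_p$.

**Example 1 (Block Model).** Let $\delta=0$. Take $\lfloor p^\theta\rfloor$ blocks of size $\lfloor p^{1-\theta}\rfloor$, with $Z_k=\sqrt\rho\,F_a+\sqrt{1-\rho}\,U_k$ for $k$ in block $a$. Within that block,

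$$Z_k-\rho Z_j=(1-\rho)\sqrt\rho\,F_a+\sqrt{1-\rho}\,(U_k-\rho U_j).$$

Choose the block with the largest $F_a$, and in it the largest $U_k$ and the smallest $U_j$. Then $(Z_k-\rho Z_j)/\ell_p$ converges in probability to

$$(1-\rho)\sqrt{\rho\theta}+(1+\rho)\sqrt{(1-\rho)(1-\theta)} .$$

For $\theta=\rho(1-\rho)/(1+3\rho)$ this equals $\kappa(\rho)$. Thus the constant $4/3$ is attained by $p^{1/9}$ blocks with within-block correlation $1/3$.

**Example 2 (One-Factor Model).** Split the features into two halves. In the first half let $Z_j=(F+U_j)/\sqrt2$ and $\sqrt{n_*}\,\delta_j=\sqrt{10}\,\ell_p$. In the second half let $Z_k=(F+2V_k)/\sqrt5$ and $\sqrt{n_*}\,\delta_k=\ell_p$. For such a pair, $\rho_{kj}=1/\sqrt{10}$ and $\psi_{k|j}=0$.

We have $E_{jj}/n\to1$ uniformly in probability, and $1+2/\sqrt5<\sqrt{10}$. Hence $\hat\jmath$ lies in the first half with probability tending to one, and $Z_{\hat\jmath}/\ell_p\to1/\sqrt2$ in probability. For the $k$ with the smallest $V_k$,

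$$
\frac{Z_k-\rho_{k\hat\jmath}Z_{\hat\jmath}}{\ell_p}\xrightarrow{P}-\frac2{\sqrt5}-\frac1{\sqrt{20}}=-\sqrt{5/4}.
$$

**Example 3 (Crossed Block Model).** Let $\delta=0$, $\theta,w\in(0,1)$, $r=(1-\sqrt{\theta/q})/2$ and $h=\lfloor p^{\theta/q}\rfloor$. Take two kinds of features,

$$
Z_{(l,a,b)}=\sqrt r\,F_{l,a}+\sqrt{1-r}\,U_{l,a,b},\qquad
Z_{(\mathbf a,c)}=\sqrt{w/q}\,\sum_{l=1}^qF_{l,a_l}+\sqrt{1-w}\,V_{\mathbf a,c}.
$$

Here $l\le q$, $a\le h$, $b\le p^{1-\theta/q}/(2q)$, $\mathbf a\in\{1,\dots,h\}^q$ and $c\le p^{1-\theta}/2$, so there are at most $p$ features.

For $k=(\mathbf a,c)$ and $S=\{(l,a_l,b_l):l\le q\}$, the anchors are independent, and each has covariance $\sqrt{rw/q}$ with $Z_k$. Therefore

$$
Z_k-\Sigma_{kS}\Sigma_{SS}^{-1}Z_S=\sqrt{\frac wq}\sum_{l=1}^q\Big\{(1-r)F_{l,a_l}-\sqrt{r(1-r)}\,U_{l,a_l,b_l}\Big\}+\sqrt{1-w}\,V_{\mathbf a,c}.
$$

Choose each $a_l$ to maximize $F_{l,a_l}$, then each $b_l$ to minimize $U_{l,a_l,b_l}$, and finally $c$ to maximize $V_{\mathbf a,c}$. After division by $\ell_p$, the limit in probability is

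$$
\sqrt w\Big\{(1-r)\sqrt\theta+\sqrt{r(1-r)(q-\theta)}\Big\}+\sqrt{(1-w)(1-\theta)}
=\sqrt w\,\frac{\sqrt\theta+\sqrt q}{2}+\sqrt{(1-w)(1-\theta)} .
$$

For the best $w$, its square is $(\sqrt\theta+\sqrt q)^2/4+1-\theta$. If $q<9$, the choice $\theta=q/9$ gives $1+q/3$. If $q\ge9$, letting $\theta\uparrow1$ gives $(1+\sqrt q)^2/4$. The formula changes at nine anchors because the optimal number $p^{q/9}$ of patterns $\mathbf a$ then reaches the number of features.

### 3.2. Numerical thresholds

Table 1 compares (1.1) with the Bonferroni constant.

**Table 1.** Worst-case squared noise level, in units of $2\log p$.

| $q$ | 1 | 2 | 3 | 4 | 9 | 16 | 25 |
|---|---|---|---|---|---|---|---|
| Bonferroni bound | 2 | 3 | 4 | 5 | 10 | 17 | 26 |
| Sharp value $C_q$ | 4/3 | 5/3 | 2 | 7/3 | 4 | 25/4 | 9 |

When $\Sigma$ is known, there is also a finite-sample bound. Apply Lemma 3 as in the proof of Theorem 1, with $q=1$, $N=p$, $\lambda=1/t$ and $\mu=1/(3t)$. For every $\Sigma$ and $\delta$, it gives $P(\max_{j\neq k}|Z_k-\rho_{kj}Z_j|>t)\le\alpha$ whenever $t>0$ satisfies

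$$
t^2\ge2\log(2p)+\tfrac23\log p+\tfrac83\log(1/\alpha)+\tfrac13\{1+\log(1+9t^2)\}.
$$

The ovarian cancer data in [5] have $p=12757$. For this $p$ and $\alpha=0.05$, the inequality holds at $t=6.1$. The Bonferroni threshold is about $4.6$ for a fixed anchor and $6.3$ for all anchors. For $p=10^6$, the inequality holds at $t=7.0$, and the two Bonferroni thresholds are about $5.5$ and $7.5$. Lower-order terms therefore absorb much of the asymptotic gain at these dimensions. These numbers are evaluations of formulas; no simulation was run.

## 4. Conclusions

We have found the first-order, worst-case cost of choosing the anchor of the Fisher score from the data. Under C1 and C2, the squared threshold must be multiplied by $5/4$ for the strongest anchor, by $4/3$ to cover every choice of one anchor, and by $C_q$ to cover every choice of $q$ anchors. The Kolmogorov–Smirnov rule used in [5] is covered by the factor $4/3$, although we have not determined its own sharp constant. Non-Gaussian classes, growing $q$, and polynomially many strong features are not treated here.

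## Appendix: Technical proofs

Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and let $|\cdot|$ be the Euclidean norm. For $f>0$ and $|\tau|<1$, write

$$\|f\|_a=\{Ef(G)^a\}^{1/a},\qquad T_\tau f(g)=Ef\big(\tau g+\sqrt{1-\tau^2}\,G\big).$$

The functions $h_y(g)=\exp(\langle g,y\rangle-|y|^2/2)$ satisfy

$$
T_\tau h_y=h_{\tau y},\qquad E\{h_y(G)f(G)\}=Ef(G+y).\tag{1}
$$

The first two lemmas are known results.

**Lemma 1.** *(Borell [11]; see also [17]) If $b<0<a<1$ and $\tau^2\le(1-a)/(1-b)$, then $\|T_\tau f\|_b\ge\|f\|_a$ for every positive integrable $f$.*

The sign of $\tau$ does not matter, since $T_{-\tau}f(g)=T_\tau f(-g)$.

**Lemma 2.** *(Chen [14, Theorem 1]) Let $\phi$ be convex, with $Ee^{t\phi(G)}<\infty$ for all $t>0$. Then $\Phi(t)=t^{-1}\log Ee^{t\phi(G)}$, with $\Phi(0)=E\phi(G)$, is convex.*

The next lemma is the main inequality. Without the term $\langle x,v\rangle$, it would follow from treating the two families separately.

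**Lemma 3.** *Let $\mathcal X\subset\mathbb R^d$ be finite, and let $\mathcal V$ be the union of the unit balls of $N$ subspaces of dimension at most $q$. Let $\lambda>\mu>0$, $u>0$ and $N'=Ne^{1/2}(1+\mu^{-2})^{q/2}$. With probability at least $1-e^{-u}$, for all $x\in\mathcal X$ and $v\in\mathcal V$,*

$$
\langle G,x-v\rangle\le\frac{|x|^2}{2\lambda}+\frac{|v|^2}{2\mu}-\frac{2\langle x,v\rangle}{\lambda+\mu}+\lambda\log|\mathcal X|+\mu\log N'+(\lambda+\mu)u .
$$

*Proof.* Put $\gamma=\mu/\lambda$ and $\tau=(1-\gamma)/(1+\gamma)\in(0,1)$, so that $\gamma=(1-\tau)/(1+\tau)$. For a probability measure $\nu$ on $\mathbb R^d$, to be chosen later, let

$$L=\int h_y\,\nu(dy),\qquad \tilde L=\int h_{-\tau y}\,\nu(dy).$$

Both have Gaussian mean one. We first show that, for every $z\in\mathbb R^d$,

$$
E\Big[h_z(G)\Big\{\frac{L(G-(1+\tau)z)}{\tilde L(G)}\Big\}^{\gamma}\Big]\le1.\tag{2}
$$

Let $f=\int h_{y+z}\,\nu(dy)$, $a=1-\tau$ and $b=1-1/\tau$. Then $(1-a)/(1-b)=\tau^2$ and $1/\gamma=1/a+1/|b|$. Hölder's inequality and Lemma 1 give

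$$\|f/T_{-\tau}f\|_\gamma\le\|f\|_a/\|T_{-\tau}f\|_b\le1.$$

Direct calculation with (1) shows that

$$
f(g)=h_z(g)L(g-z),\qquad T_{-\tau}f(g)=h_{-\tau z}(g)\tilde L(g+\tau z),\qquad (h_z/h_{-\tau z})^\gamma=h_{(1-\tau)z}.
$$

Hence

$$
1\ge E\Big[h_{(1-\tau)z}(G)\Big\{\frac{L(G-z)}{\tilde L(G+\tau z)}\Big\}^\gamma\Big]
=E\Big[\Big\{\frac{L(G-\tau z)}{\tilde L(G+z)}\Big\}^\gamma\Big].
$$

By (1), the last expectation equals the left side of (2). This proves (2).

Now take $z=x/\lambda$, so that $(1+\tau)z=2x/(\lambda+\mu)$, and define

$$M=\max_{x\in\mathcal X}h_{x/\lambda}(G)\,L\Big(G-\frac{2x}{\lambda+\mu}\Big)^{\gamma}.$$

Summing (2) over $x$ gives $E\{M/\tilde L(G)^\gamma\}\le|\mathcal X|$. Since $E\tilde L(G)=1$, Hölder's inequality yields $EM^{1/(1+\gamma)}\le|\mathcal X|^{1/(1+\gamma)}$. By Markov's inequality, with probability at least $1-e^{-u}$, every $x\in\mathcal X$ satisfies

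$$
\langle G,x\rangle-\frac{|x|^2}{2\lambda}+\mu\log L\Big(G-\frac{2x}{\lambda+\mu}\Big)\le\lambda\log|\mathcal X|+(\lambda+\mu)u.\tag{3}
$$

Finally, let $\nu$ be the average of the $N$ Gaussian laws $N(0,\mu^{-2}P_V)$, where $V$ runs over the subspaces and $P_V$ is the orthogonal projection. The integral of $h_y(g)$ under one of these laws is

$$(1+\mu^{-2})^{-\dim V/2}\,\sup_{y\in V}\exp\big\{\langle g,y\rangle-(1+\mu^2)|y|^2/2\big\}.$$

Taking $y=-v/\mu$ and using $|v|\le1$, we obtain, for all $g$ and all $v\in\mathcal V$,

$$\mu\log L(g)\ge-\langle g,v\rangle-\frac{|v|^2}{2\mu}-\mu\log N'.$$

Substituting this into (3) proves the lemma. ∎

**Lemma 4.** *Let $R>0$, and let $\mathcal X$ and $\mathcal Y$ be nonempty sets of at most $e^R$ unit vectors each. Put $\ell=\sqrt{2R}$ and $\phi(g)=\max_{y\in\mathcal Y}\langle g,y\rangle$, and let $\eta>0$. With probability at least $1-2e^{-\eta^2R}-e^{-\eta R}$,*

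$$
\langle G,x\rangle-\langle x,y\rangle\langle G,y\rangle\le\big(\sqrt{5/4}+7\eta\big)\ell
$$

*for all $x\in\mathcal X$ and all $y\in\mathcal Y$ with $\langle G,y\rangle\ge\phi(G)-2\eta\ell$.*

*Proof.* Let $b=E\phi(G)\in[0,\ell]$. We claim that

$$Ee^{b\{\phi(G)-b\}}\le e^{R/4}.\tag{4}$$

This is trivial if $b=0$. Otherwise put $t=2R/b\ge b$. Bounding the maximum by a sum gives $\Phi(t)\le R/t+t/2=b/2+R/b$. By Lemma 2,

$$
b\{\Phi(b)-b\}\le\frac{b^2}{t}\{\Phi(t)-b\}\le\frac{b^2}{2}\Big(1-\frac{b^2}{2R}\Big)\le\frac R4,
$$

which is (4).

Let $s=\sqrt{5/4}\,\ell$, so that $s^2/2=5R/4$. By (1) and (4), the variable $h_{sx}(G)e^{b\{\phi(G-sx)-b\}}$ has mean at most $e^{R/4}$. Sum over $x\in\mathcal X$ and apply Markov's inequality. With probability at least $1-e^{-\eta R}$, every $x\in\mathcal X$ satisfies

$$
s\langle G,x\rangle+b\{\phi(G-sx)-b\}\le s^2+\eta R.\tag{5}
$$

Gaussian concentration gives $|\phi(G)-b|\le\eta\ell$ with probability at least $1-2e^{-\eta^2R}$. On that event, any $y$ as in the statement has $|\langle G,y\rangle-b|\le3\eta\ell$. Thus $\phi(G-sx)-b\ge-s\langle x,y\rangle-3\eta\ell$. Insert this in (5), divide by $s$, and use $b\le\ell\le s$, to get

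$$\langle G,x\rangle-b\langle x,y\rangle\le s+4\eta\ell .$$

Replacing $b$ by $\langle G,y\rangle$ costs at most $3\eta\ell$. ∎

The last lemma removes the effect of estimating $\Sigma$. For $H\in\mathcal S_q$, let $\Sigma^H$ and $\mathbf E^H$ be the Schur complements of the $H$ blocks of $\Sigma$ and $\mathbf E$, and let $Z^H=(e_{j|H})_{j\notin H}$. In particular, $Z^\emptyset=Z$.

**Lemma 5.** *Under C1, $Z^H\sim N(0,\Sigma^H)$ for each $H\in\mathcal S_q$. Assume also C2. For $S\in\mathcal S_q$ and $k\notin S$, put $H=S\cap\mathcal H$, $J=S\setminus\mathcal H$ and*

$$\xi_{k|S}=Z^H_k-\Sigma^H_{kJ}(\Sigma^H_{JJ})^{-1}Z^H_J .$$

*Then $\max_{S,k}|e_{k|S}-\xi_{k|S}|=o_P(\ell_p)$ and $\max_S|\hat v_S/v_S-1|=o_P(1)$.*

*Proof.* Condition on all observations of the features in $H$. The remaining features follow a Gaussian linear model on an intercept, the indicator of class 1, and $X_H$. The coefficient of the indicator is $\psi_{\cdot|H}$. Its least squares estimator is $\hat\psi_{\cdot|H}$, with covariance $\hat v_H^2\Sigma^H$. This proves the first claim. The residual scatter matrix $\mathbf E^H$ is independent of this estimator and is Wishart with $n-2-|H|$ degrees of freedom and scale $\Sigma^H$.

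If $J$ is empty, then $e_{k|S}=\xi_{k|S}$. Otherwise, block elimination gives

$$
\hat v_S^2=\hat v_H^2+\hat w_S^2,\qquad \hat w_S^2=\hat\psi_{J|H}^\top(\mathbf E^H_{JJ})^{-1}\hat\psi_{J|H},\qquad
D_S^2-D_H^2=\psi_{J|H}^\top(\Sigma^H_{JJ})^{-1}\psi_{J|H},
$$

and

$$
\hat v_Se_{k|S}=\hat v_H\xi_{k|S}-\big\{\mathbf E^H_{kJ}(\mathbf E^H_{JJ})^{-1}-\Sigma^H_{kJ}(\Sigma^H_{JJ})^{-1}\big\}\hat\psi_{J|H}.
$$

Write the subtracted term as $\hat w_S\zeta_{k|S}$. Given also $\hat\psi_{\cdot|H}$ and $\mathbf E^H_{JJ}$, the variable $\zeta_{k|S}$ is centered normal with variance $1-\Sigma_{kS}\Sigma_{SS}^{-1}\Sigma_{Sk}\le1$. This is the standard law of Wishart regression coefficients [18, Theorem 3.2.10]. There are at most $(p+1)^{q+1}$ pairs $(k,S)$, so $\max|\xi_{k|S}|$ and $\max|\zeta_{k|S}|$ are $O_P(\ell_p)$. It therefore suffices to show that $\max_S\hat w_S/\hat v_H=o_P(1)$.

Consider a standard Wishart matrix of order at most $q$, with $n-O(1)$ degrees of freedom. For fixed $\eta>0$, its eigenvalues lie between $(1-\eta)n$ and $(1+\eta)n$, except with probability exponentially small in $n$. Since $\log|\mathcal S_q|=o(n)$, this holds simultaneously for the whitened versions of all $\mathbf E^H_{JJ}$ and $\mathbf E_{SS}$. A chi-square union bound shows that all whitened vectors $Z^H_J$ and $Z_S$ have norm $O_P(\ell_p)$. Hence, uniformly in $S$,

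$$
\hat w_S\le\{1+o_P(1)\}\,n^{-1/2}\big\{(D_S^2-D_H^2)^{1/2}+\hat v_H\,O_P(\ell_p)\big\}.
$$

As $\hat v_H\ge n^{-1/2}$, C1 and C2 give $\max_S\hat w_S/\hat v_H=o_P(1)$. In the same way,

$$(\hat\delta_S^\top\mathbf E_{SS}^{-1}\hat\delta_S)^{1/2}=\{1+o_P(1)\}\,n^{-1/2}D_S+o_P(n_*^{-1/2})$$

uniformly in $S$, which proves the last claim. ∎

We record one consequence of Lemma 3. Take at most $p$ vectors $x_k$ of norm at most one, and let $P_J$ be the projection onto the span of $\{x_j:j\in J\}$. Fix $a\in(0,1]$, $\lambda_0>\mu_0>0$ and $\eta>0$. Apply the lemma with

$$\mathcal X=\{\pm ax_k\},\quad v=\pm P_Jx_k,\quad N\le(p+1)^q,\quad \lambda=\lambda_0/\ell_p,\quad \mu=\mu_0/\ell_p,\quad u=\eta\log p.$$

Note that $\langle x_k,P_Jx_k\rangle=|P_Jx_k|^2$. With probability at least $1-p^{-\eta}$, for all $k$ and all $|J|\le q$,

$$
\frac{|\langle G,ax_k-P_Jx_k\rangle|}{\ell_p}\le\frac{a^2}{2\lambda_0}+\Big(\frac1{2\mu_0}-\frac{2a}{\lambda_0+\mu_0}\Big)|P_Jx_k|^2+\frac{\lambda_0+q\mu_0}{2}+\eta\lambda_0+o(1).\tag{6}
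$$

The $o(1)$ term is deterministic and does not depend on the vectors.

**Proof of Theorem 1.** There are at most $p^{1+o(1)}$ pairs $(k,j)$ with $j\in\mathcal H$, and $e_{k|j}\sim N(0,1-\rho_{kj}^2)$. By the union bound, all of them satisfy $|e_{k|j}|\le(\sqrt{1-\rho_{kj}^2}+\varepsilon)\ell_p$ with probability tending to one. Since $1-\rho^2\le\min\{\kappa(\rho)^2,1\}$, both claims hold for anchors in $\mathcal H$.

For the other anchors, Lemma 5 lets us replace $e_{k|j}$ by $Z_k-\rho_{kj}Z_j$. Let $x_j$ be the columns of $\Sigma^{1/2}$ and $G=\Sigma^{-1/2}Z$. Then

$$Z_k-\rho_{kj}Z_j=\langle G,x_k-P_jx_k\rangle,\qquad |P_jx_k|=|\rho_{kj}|.$$

To prove (2.2), use (6) with $a=q=1$. Its main term, at $\rho=|\rho_{kj}|$, is

$$
f_{\lambda_0,\mu_0}(\rho)=\frac1{2\lambda_0}+\Big(\frac1{2\mu_0}-\frac2{\lambda_0+\mu_0}\Big)\rho^2+\frac{\lambda_0+\mu_0}2 .
$$

For $0<\rho<1$, the choice $\lambda_0=\kappa(\rho)/(1+\rho)$ and $\mu_0=\rho\lambda_0$ gives the value $\kappa(\rho)$. At $\rho=0$, the value $\kappa(0)=1$ is approached with $\lambda_0=1$ and $\mu_0\downarrow0$. At $\rho=1$, the value $\kappa(1)=0$ is approached by letting $\mu_0\uparrow\lambda_0$ and then $\lambda_0\downarrow0$.

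The relatively open sets $\{f_{\lambda_0,\mu_0}<\kappa+\varepsilon/2\}$ therefore cover $[0,1]$. Take a finite subcover and apply (6) to each of its members with a sufficiently small $\eta$. This proves (2.2).

To prove (2.3), fix $\eta\in(0,1)$ and put $R=\log(2p)$, $\ell=\sqrt{2R}$ and $\hat\sigma_j^2=E_{jj}/(n-2)$. To $y=\pm x_j$ attach the offset $c(y)=\pm\sqrt{n_*}\,\delta_j/\hat\sigma_j$. The offsets depend on the data only through $\mathbf E$, which is independent of $G$. The maximizer $\hat y$ of $c(y)+\langle G,y\rangle/\hat\sigma_j$ is one of $\pm x_{\hat\jmath}$.

With probability tending to one, $\max_j|Z_j|\le2\ell$ and $\max_j|1/\hat\sigma_j-1|\le\eta/4$. On that event,

$$
c(\hat y)+\langle G,\hat y\rangle\ge c(y)+\langle G,y\rangle-\eta\ell\quad\text{for all }y.\tag{7}
$$

In particular, $c(\hat y)$ lies in $[\max c-5\ell,\ \max c]$. Divide this interval into $\lceil5/\eta\rceil$ pieces of length at most $\eta\ell$, and group the vectors $y$ by the piece that contains their offset. By (7), $\langle G,\hat y\rangle$ is within $2\eta\ell$ of the maximum of $\langle G,y\rangle$ over the group of $\hat y$.

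Conditionally on $\mathbf E$, apply Lemma 4 to each nonempty group, with $\mathcal X=\{\pm x_k\}$. The number of groups is bounded, so with probability tending to one,

$$\max_k|Z_k-\rho_{k\hat\jmath}Z_{\hat\jmath}|\le(\sqrt{5/4}+7\eta)\ell.$$

Since $\ell/\ell_p\to1$ and $\eta$ is arbitrary, (2.3) follows. ∎

**Proof of Theorem 2.** By Lemma 5, it suffices to bound $\xi_{k|S}$. Fix $H\subset\mathcal H$ with $|H|\le q$, and write $Z_k^H=\langle G,x_k\rangle$, where $|x_k|^2=\Sigma^H_{kk}\le1$. For $S=H\cup J$ as in Lemma 5,

$$\xi_{k|S}=\langle G,x_k-P_Jx_k\rangle=(1-a)\langle G,x_k\rangle+\langle G,ax_k-P_Jx_k\rangle .$$

Let $a\in(1/2,1]$, and choose

$$\lambda_0=a\Big(1+\frac{q}{4a-1}\Big)^{-1/2},\qquad \mu_0=\frac{\lambda_0}{4a-1}<\lambda_0 .$$

Then the coefficient of $|P_Jx_k|^2$ in (6) vanishes. Also, $\max_k|\langle G,x_k\rangle|\le(1+\eta)\ell_p$ with probability at least $1-2p^{-\eta}$. Hence, with probability at least $1-3p^{-\eta}$,

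$$
\max_{k,J}\frac{|\xi_{k|S}|}{\ell_p}\le1-a+a\sqrt{1+\frac q{4a-1}}+2\eta+o(1).\tag{8}
$$

If $q\le9$, take $a=1$. The main term of (8) is then $\sqrt{1+q/3}$.

If $q>9$, take $a=(\sqrt q-1)/\{2(\sqrt q-2)\}\in(1/2,1)$. Then $4a-1=\sqrt q/(\sqrt q-2)$, and the square root in (8) equals $\sqrt q-1$. The main term is $1+a(\sqrt q-2)=(1+\sqrt q)/2$.

There are only $p^{o(1)}$ sets $H$, so a union bound over $H$ completes the proof. ∎

**Proof of Theorem 3.** By Theorem 2, or by (2.3) for the strongest anchor, all the relevant errors satisfy $|e_{k|S}|\le c_n-3\varepsilon\ell_p/4$ with probability tending to one. By Lemma 5, $v_S/\hat v_S\to1$ uniformly in probability. If $\omega_k\ge2c_n$, then

$$\hat\omega_k\ge2c_n\{1-o_P(1)\}-c_n+3\varepsilon\ell_p/4 .$$

If $\hat\omega_k\ge c_n$, then $\omega_k\ge\{1-o_P(1)\}\,3\varepsilon\ell_p/4$. The $o_P(1)$ terms are uniform in $k$, so both inclusions hold with probability tending to one. The remaining statements follow from the inclusions. ∎

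**Proof of Theorem 4.** Examples 1–3 satisfy C1, and they satisfy C2 with $\mathcal H=\emptyset$ (for $q=1$ in Example 2). By Lemma 5,

$$e_{k|S}=Z_k-\Sigma_{kS}\Sigma_{SS}^{-1}Z_S+o_P(\ell_p)$$

uniformly. The calculations in the three examples therefore prove (i), (ii) and (iii).

For (2.4), take $\Sigma$ from Example 3, with limit at least $\sqrt{C_q}-\varepsilon/2$. Set $n_1\mathbf m_1+n_2\mathbf m_2=0$ and give $\delta$ the prior $N(0,A\Sigma/n_*)$, where $A>0$ is a constant. The posterior of $\delta$ is normal with covariance $\{A/(1+A)\}\Sigma/n_*$. Hence the array $\sqrt{n_*}(\psi_{k|S})$, centered at its posterior mean, has the law of $\sqrt{A/(1+A)}\,(\xi_{k|S})$.

Anderson's inequality [19] states that translating a symmetric convex set cannot increase its centered Gaussian measure. Applied to a cube, it shows that the Bayes probability of the complement of the event in (2.4) is at most

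$$P\Big(\sqrt{A/(1+A)}\,\max_{S,k}|\xi_{k|S}|\le(\sqrt{C_q}-\varepsilon)\ell_p\Big).$$

This tends to zero if $A$ is large enough.

Under the prior, $n_*D_S^2/A$ is chi-square with $|S|$ degrees of freedom. So for some constant $K$, the set $\{\delta:\max_SD_S^2\le K\log p/n_*\}$ has prior probability tending to one. We can therefore choose $\delta$ in this set, for each $n$, so that the probability in (2.4) tends to one. This sequence satisfies C2 with $\mathcal H=\emptyset$. ∎
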